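\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=20mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the Maximum of a Random Assignment Process\\ with Dependence inside the Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the assignment process of an $n\times m$ matrix, $m\ge n$, with independent rows. The entries of a row are $\sigma$-Lipschitz functions of one standard Gaussian vector, and their dependence is otherwise arbitrary. We compare the expected maximum with the relaxed problem in which each column is used at most once on average. For identically distributed rows the difference is at most $23\sigma n/\sqrt{\log(en)}$, and this order is attained. A more general bound covers rows with different laws. For i.i.d.\ centred Gaussian rows the two values are asymptotically equivalent, uniformly over all covariance matrices, and we find a necessary and sufficient condition for the law of large numbers. For i.i.d.\ rows and fixed $\sigma$ we prove upper and lower large deviation bounds at speed $n$, which agree up to an arbitrarily small shift of the argument. The upper bound for the left tail assumes either $m=n$, or equal means and $\log\log m=o(\sqrt{\log n})$.
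\end{abstract}

\section{Introduction}

Write $[n]=\{1,\dots,n\}$. Given a random matrix $(X_{ij})$ with $n$ rows $X_1,\dots,X_n$ and $m\ge n$ columns, put
\[
S(\pi)=\sum_{i=1}^n X_{i,\pi(i)},\qquad \M_{n,m}=\max_\pi S(\pi),
\]
where $\pi$ runs over the injections $[n]\to[m]$. The family $\{S(\pi)\}$ is called the \emph{assignment process}. In this paper the rows are independent, but the entries of a row need not be.

We call a row \emph{$\sigma$-Lipschitz} if it is distributed as $(f_1(\xi),\dots,f_m(\xi))$, where $\xi$ is a standard Gaussian vector of any dimension and each $f_j$ is $\sigma$-Lipschitz. Every Gaussian vector with variances at most $\sigma^2$ is of this kind, whatever its mean and correlations.

Dependence inside a row is common in applications. In an auction a row lists the valuations of one buyer, and similar goods receive similar valuations. In subchannel allocation~\cite{BCCL} a row lists the throughputs $\log(1+s|h_j|^2)$ of one user. Here the fading coefficients $h_j$ are standard complex Gaussian variables, strongly correlated at nearby frequencies. Such a row is $\sqrt s$-Lipschitz.

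Much is known when all entries are independent. For the minimum with exponential or uniform costs, Aldous~\cite{Al} proved that the limit is $\pi^2/6$, and Mordant~\cite{Mor} recently obtained a central limit theorem for uniform costs. For standard Gaussian entries, Mordant and Segers~\cite{MS} showed that $\E\M_{n,n}\sim n\sqrt{2\log n}$. Lifshits and Tadevosian~\cite{LT} treated all laws with an integrable negative part and an upper quantile function $g$ that is unbounded and slowly varying at zero. Under the same assumptions Moskalenko~\cite{Mos} proved that
\[
\E\M_{n,m}\sim n\,g(1/m),\qquad \frac{\M_{n,m}}{n\,g(1/m)}\xrightarrow{\ \Prob\ }1 .
\]
That paper also raises the question of a large deviation principle and gives exponential bounds for tails of exponential type.

The proofs in~\cite{LT,Mos} place $\M_{n,m}$ between the value of a greedy assignment and the sum of the row maxima. With dependent entries the sum of the row maxima can be far too large, since many rows may prefer the same few columns. We correct it by charging a price $v_j\ge0$ for column $j$:
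\begin{equation}\label{eq:F}
\F_{n,m}=\min_{v\in\R_+^m}\Bigl\{\sum_{i=1}^n\E\max_j\,(X_{ij}-v_j)+\sum_{j=1}^m v_j\Bigr\}.
\end{equation}
This is the value of the \emph{ex ante relaxation} (cf.~\cite{Ala}): each row chooses a column by looking only at its own entries, and each column must be chosen at most once in expectation. One always has $\E\M_{n,m}\le\F_{n,m}$. Without regularity a constant factor can be lost. For example, if each row is the indicator of a uniformly chosen column, then $\F_{n,n}=n$ and $\E\M_{n,n}\sim(1-1/e)n$.

Our main result, Theorem~\ref{th:main}, bounds the loss for arbitrary independent $\sigma$-Lipschitz rows. For i.i.d.\ rows it reads
\[
0\le\F_{n,m}-\E\M_{n,m}\le\frac{23\,\sigma n}{\sqrt{\log(en)}} .
\]
Independent Gaussian entries already produce a loss of this order, so no dependence within the class makes the order worse. For i.i.d.\ centred Gaussian rows we also prove $\E\M_{n,m}=(1+o(1))\F_{n,m}$ with no condition on the covariance (Theorem~\ref{th:gauss}), and we determine exactly when the law of large numbers holds (Theorem~\ref{th:lln}). Theorem~\ref{th:ld} gives the large deviation rates for i.i.d.\ $\sigma$-Lipschitz rows with fixed $\sigma$, under an extra assumption for the left tail of rectangular matrices. Our entries are sub-Gaussian, so the heavier tails allowed in~\cite{LT,Mos} are not covered.

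The closest earlier work on dependent entries concerns the regime in which there are many more rows than distinct columns. For i.i.d.\ rows, $\F_{n,n}/n$ is a semi-discrete optimal transport value and $\M_{n,n}/n$ is its empirical version. For bounded costs, the known estimates with $n$ observations and $m$ atoms have order $\sqrt{m/n}$; see~\cite{BGLo,HSM}. They do not tend to zero when $m=n$. For Gaussian rows, $\F_{n,n}/n$ is Fernique's functional~\cite{Fe} of the uniform measure on the columns. Liu~\cite{Liu} evaluates this functional up to universal constants. He also represents it as a limit of assignment problems in which the row law is fixed and every column is repeated an unbounded number of times. Our results show that a single copy of each column is asymptotically enough.

\section{Asymptotic behaviour of the expectation}

Let $\gamma$ be the standard Gaussian measure on $\R^d$. We write $X_{ij}=f_{ij}(\xi_i)$ with independent $\xi_i\sim\gamma$, and we drop the indices of $\M$ and $\F$. Variance is denoted by $\D$. We use the Gaussian logarithmic Sobolev, Poincar\'e and hypercontractive inequalities~\cite{BGL}, together with the bound
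\begin{equation}\label{eq:herbst}
\int e^{\lambda\varphi}\,d\gamma\le e^{\lambda^2/2}\qquad\text{for $1$-Lipschitz $\varphi$ with $\textstyle\int\varphi\,d\gamma=0$.}
\end{equation}

A \emph{plan} is a family of measurable functions $p_{ij}\colon\R^d\to[0,1]$ such that $\sum_jp_{ij}=1$ for every $i$, and the numbers $x_{ij}=\int p_{ij}\,d\gamma$ satisfy $\sum_ix_{ij}\le1$ for every $j$. Its \emph{value} is $V(p)=\sum_{i,j}\int p_{ij}f_{ij}\,d\gamma$. By Lemma~\ref{lm:dual} below, the largest value of a plan is $\F$.

\begin{theorem}\label{th:main}
Let $m\ge n$, and let the rows be independent and $\sigma$-Lipschitz. Put $\ell(x)=1+\log\min\{n,1/x\}$. Then every plan satisfies
\begin{equation}\label{eq:main}
\E\M\ge V(p)-23\,\sigma\Bigl(n\sum_{i,j}\frac{x_{ij}}{\ell(x_{ij})}\Bigr)^{1/2}.
\end{equation}
In particular, if the rows are identically distributed, then
\begin{equation}\label{eq:iid}
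0\le\F-\E\M\le\frac{23\,\sigma n}{\sqrt{\log(en)}}.
\end{equation}
\end{theorem}

For Gaussian rows there is also a bound that does not involve $\sigma$.

\begin{theorem}\label{th:gauss}
Let $m\ge n\ge3$, and let the rows be i.i.d.\ centred Gaussian vectors with an arbitrary covariance matrix. Then
\[
\Bigl(1-\frac{4\log\log n+22}{\log n}\Bigr)\F\le\E\M\le\F .
\]
\end{theorem}

The proof of Theorem~\ref{th:main} uses three lemmas, all essentially known.

\begin{lemma}\label{lm:dual}
The minimum in~\eqref{eq:F} is attained at some $v$ with $\min_jv_j=0$. Moreover, $\E\M\le\F=\max_pV(p)$. For i.i.d.\ rows there is an optimal plan that does not depend on $i$, and it has $x_{ij}\le1/n$.
\end{lemma}

\begin{proof}
Since $m\ge n$, subtracting $\min_jv_j$ from all coordinates does not increase the expression in~\eqref{eq:F}. If $v_k=0$, that expression is at least $\sum_i\E X_{ik}+\sum_jv_j$. Hence the minimum is attained. Birkhoff's theorem and linear programming duality give
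\begin{equation}\label{eq:lp}
\M=\min_{v\in\R_+^m}\Bigl\{\sum_i\max_j\,(X_{ij}-v_j)+\sum_jv_j\Bigr\},
\end{equation}
so $\E\M\le\F$.

The families $p_{ij}\ge0$ with $\sum_jp_{ij}=1$ form a convex, weakly compact set in $L^2$. The minimax theorem for $V(p)+\sum_jv_j(1-\sum_ix_{ij})$ gives $\F=\max_pV(p)$. For i.i.d.\ rows, use the same functions $f_j$ in all rows and average an optimal plan over $i$.
\end{proof}

The next lemma is an entropy form of the van der Waerden bound; cf.~\cite{LSW,AR}. We write $H(\pi)$ for Shannon entropy.

\begin{lemma}\label{lm:vdw}
For every doubly stochastic $m\times m$ matrix $x$ there is a random permutation $\pi$ with
\[
\Prob\{\pi(i)=j\}=x_{ij},\qquad H(\pi)\ge\sum_{i,j}x_{ij}\log\frac1{x_{ij}}-m .
\]
\end{lemma}

\begin{proof}
The largest entropy of a permutation with marginals $x$ is a concave, upper semicontinuous function of $x$. By convex duality it equals
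\[
\inf_{t\in\R^{m\times m}}\Bigl\{\log\operatorname{per}(e^{t_{ij}})-\sum_{i,j} t_{ij}x_{ij}\Bigr\}.
\]
By Sinkhorn's theorem, $e^{t_{ij}}=a_ib_js_{ij}$ with $a_i,b_j>0$ and $s$ doubly stochastic. The Egorychev--Falikman theorem~\cite{Eg,Fa} gives $\operatorname{per}s\ge m!/m^m\ge e^{-m}$. Since $\sum_i\log a_i+\sum_j\log b_j=\sum x_{ij}(t_{ij}-\log s_{ij})$, the expression in braces is at least $-\sum x_{ij}\log s_{ij}-m$. By Gibbs' inequality this is at least $-\sum x_{ij}\log x_{ij}-m$.
\end{proof}

For $b\in L^2(\gamma)$ put
\[
\|b\|_*=\sup\bigl\{\operatorname{Cov}_\gamma(b,\psi):\ \psi\in W^{1,2}(\gamma),\ \|\nabla\psi\|_2\le1\bigr\}.
\]
This is the norm of the functional $\operatorname{Cov}_\gamma(b,\cdot)$ on a Hilbert space, so it is a Hilbert seminorm. The following estimate is the mechanism behind Talagrand's $L^1$--$L^2$ inequality~\cite{Ta}.

\begin{lemma}\label{lm:small}
If $0\le p\le1$ and $\int p\,d\gamma=x>0$, then $\|p\|_*^2\le4x/\log(e/x)$.
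\end{lemma}

\begin{proof}
Let $\int\psi\,d\gamma=0$, $\|\nabla\psi\|_2\le1$ and $L=\log(e/x)$. Then $\operatorname{Ent}_\gamma(\psi^2)\le2$ and $\|\psi\|_2\le1$. By convexity, $\int e^{Lp}d\gamma\le1+xe^L=1+e$. The variational formula for entropy gives
\[
L\int p\psi^2\,d\gamma\le\operatorname{Ent}_\gamma(\psi^2)+\|\psi\|_2^2\log\int e^{Lp}d\gamma\le4 .
\]
It remains to use $(\int p\psi\,d\gamma)^2\le x\int p\psi^2d\gamma$.
\end{proof}

To prove Theorem~\ref{th:main} we plant an assignment of mean value $V(p)$ and then replace the planted rows by the true ones, one at a time, as in Marton's coupling argument~\cite{Ma}. Planting costs up to one unit of entropy per row, which by itself would give an error of order $\sigma n$. To do better we expose the rows in random order, as in the entropy bounds for permanents of Radhakrishnan~\cite{Ra} and Anari and Rezaei~\cite{AR}. When the $x_{ij}$ are small, almost all of the entropy is then accounted for by restricting each row to a random set of free columns. By Lemma~\ref{lm:small}, such a restriction has little effect on Lipschitz functions.

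\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lm:dual}, \eqref{eq:iid} follows from~\eqref{eq:main}. We may take $\sigma=1$. Put
\[
K_i=\sum_j\frac{x_{ij}}{\ell(x_{ij})},\qquad K=\sum_{i\le n}K_i,\qquad\lambda=\sqrt{K/n}.
\]
Then $n/\log(en)\le K\le n$ and $\lambda\le1$. Terms with $x_{ij}=0$ are omitted throughout.

\emph{Reduction to a square matrix.}
Call $c_j=\sum_ix_{ij}$ the load of column $j$. If two columns have loads at most $1/(2n)$, merge them: in each row take the maximum of the two functions $f_{ij}$ and the sum of the two functions $p_{ij}$. This does not increase $\M$ and does not decrease $V(p)$. It preserves the Lipschitz constant, and it preserves every $K_i$ because $\ell$ is constant on $(0,1/n]$. The loads remain at most $1$ and sum to $n$. After repeated merging we may therefore assume $n\le m\le2n^2+1$.

If $m>n$, add fictitious rows $i=n+1,\dots,m$ with $p_{ij}\equiv x_{ij}=(1-c_j)/(m-n)$. The matrix $x$ is now doubly stochastic. Let $\pi$ be given by Lemma~\ref{lm:vdw}.

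\emph{Planting.}
Given $\pi$, let $\xi_1^*,\dots,\xi_n^*$ be independent, with $\xi_i^*$ having density $p_{i,\pi(i)}/x_{i,\pi(i)}$ with respect to $\gamma$. Regard $\M$ as a function of $n$ vectors in $\R^d$. It is $1$-Lipschitz in each of them, and
\[
\E\M(\xi_1^*,\dots,\xi_n^*)\ge\sum_{i\le n}\E f_{i,\pi(i)}(\xi_i^*)=V(p).
\]

Let $\theta_1,\dots,\theta_m$ be i.i.d.\ uniform on $(0,1)$ and independent of everything else. Say that row $k$ \emph{precedes} row $i$ if $\theta_k>\theta_i$. Let $\mathcal G_i$ be generated by all the $\theta_k$, together with the variables $\pi(k)$ and $\xi_k^*$ of the rows preceding $i$. Put
\[
q_{ij}=\Prob\{\pi(i)=j\mid\mathcal G_i\},\qquad T_i=\{\pi(k):\theta_k\le\theta_i\}.
\]
The set $T_i$ of free columns is $\mathcal G_i$-measurable, and $q_{ij}=0$ for $j\notin T_i$. Given the order and the values $\pi(k)$ of the preceding rows, their vectors $\xi_k^*$ are independent of $\pi$. The chain rule therefore gives $\sum_{i,j}\E\, q_{ij}\log q_{ij}=-H(\pi)$. Since $\E q_{ij}=x_{ij}$ and $\E\log\theta_i=-1$, Lemma~\ref{lm:vdw} yields
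\begin{equation}\label{eq:cancel}
\sum_{i=1}^m\E\sum_jq_{ij}\log\frac{\theta_iq_{ij}}{x_{ij}}
=-m-H(\pi)+\sum_{i,j}x_{ij}\log\frac1{x_{ij}}\le0 .
\end{equation}

\emph{Replacing the rows.}
For $i\le n$ define a $\mathcal G_i$-measurable function $\varphi_i(z)$ as follows. In $\M$ put $z$ in position $i$, and put $\xi_k^*$ in each position $k\le n$ that precedes $i$. Integrate the other arguments against $\gamma$. Finally subtract the $\gamma$-mean in $z$. For $i>n$ put $\varphi_i=0$. Each $\varphi_i$ is $1$-Lipschitz and has $\gamma$-mean zero.

In the order of exposure, the sum $\sum_{i\le n}\varphi_i(\xi_i^*)$ telescopes to $\M(\xi_1^*,\dots,\xi_n^*)-\E\M$. Thus
\[
V(p)-\E\M\le\sum_{i=1}^m\E\sum_jq_{ij}a_{ij},\qquad a_{ij}=\frac1{x_{ij}}\int\varphi_ip_{ij}\,d\gamma .
\]
By the Gibbs variational inequality and then Jensen's inequality,
\[
\lambda\sum_jq_{ij}a_{ij}-\sum_jq_{ij}\log\frac{\theta_iq_{ij}}{x_{ij}}
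\le\log\sum_{j\in T_i}\frac{x_{ij}}{\theta_i}e^{\lambda a_{ij}}\le\log Z_i,
\quad\text{where } Z_i=\frac1{\theta_i}\sum_{j\in T_i}\int e^{\lambda\varphi_i}p_{ij}\,d\gamma .
\]
Together with~\eqref{eq:cancel}, this gives
\begin{equation}\label{eq:logZ}
V(p)-\E\M\le\frac1\lambda\sum_{i=1}^m\E\log Z_i .
\end{equation}

\emph{True rows.}
Fix $i\le n$, and condition on $\pi$ and on $\theta_i=\theta$. The indicators $\eta_j=\mathbf 1\{j\in T_i\}$, $j\ne\pi(i)$, are then independent with mean $\theta$. We have
\[
\frac1\theta\sum_{j\in T_i}p_{ij}=1+b+\Bigl(\frac1\theta-1\Bigr)p_{i,\pi(i)},
\qquad b=\sum_{j\ne\pi(i)}\Bigl(\frac{\eta_j}\theta-1\Bigr)p_{ij}.
\]
Let $\psi=e^{\lambda\varphi_i}/\int e^{\lambda\varphi_i}d\gamma$. By Jensen's inequality and~\eqref{eq:herbst}, the denominator lies in $[1,e^{\lambda^2/2}]$. Also by~\eqref{eq:herbst}, $\|\psi\|_2\le e$ and $\|\nabla\psi\|_2\le e\lambda$. Consequently
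\[
Z_i\le e^{\lambda^2/2}\Bigl(1+\int b\,d\gamma+e\lambda\|b\|_*+\frac{e\sqrt{x_{i,\pi(i)}}}\theta\Bigr).
\]
The right side does not contain $\varphi_i$, so the dependence between $\varphi_i$ and $T_i$ is harmless. The conditional mean of $\int b\,d\gamma$ is zero. By the independence of the $\eta_j$ and Lemma~\ref{lm:small},
\[
\E\bigl[\|b\|_*^2\mid\pi,\theta_i=\theta\bigr]\le\frac1\theta\sum_j\|p_{ij}\|_*^2\le\frac{4K_i}\theta .
\]
Apply Jensen's inequality and the bound $\log(1+s+t)\le s+\sqrt t$, valid for $s,t\ge0$:
\[
\E[\log Z_i\mid\pi,\theta_i=\theta]\le\frac{\lambda^2}2+\frac{2e\lambda\sqrt{K_i}+\sqrt e\,x_{i,\pi(i)}^{1/4}}{\sqrt\theta}.
\]
Now integrate over $\theta$ and $\pi$, and use $x^{1/4}\le2/\log(e/x)$ for $0<x\le1$. We obtain
\begin{equation}\label{eq:true}
\E\log Z_i\le\frac{\lambda^2}2+4e\lambda\sqrt{K_i}+4\sqrt e\,K_i .
\end{equation}

\emph{Fictitious rows.}
Suppose that $r=m-n>0$, and recall that $r\le2n^2$. For $i>n$ the same conditioning gives $\E[Z_i\mid\pi,\theta_i=\theta]\le1+1/(r\theta)$. Hence
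\[
\sum_{i>n}\E\log Z_i\le r\int_0^1\log\Bigl(1+\frac1{r\theta}\Bigr)d\theta\le1+\log(1+r)\le3\log(en)\le\frac{5n}{\log(en)}\le5K .
\]
Insert this and~\eqref{eq:true} into~\eqref{eq:logZ}, and use $\sum_{i\le n}\sqrt{K_i}\le\sqrt{nK}$:
\[
V(p)-\E\M\le\Bigl(\frac12+4e+4\sqrt e+5\Bigr)\sqrt{nK}\le23\sqrt{nK}.\qedhere
\]
\end{proof}

When the columns play symmetric roles, no prices are needed.

\begin{corollary}\label{cor:stat}
Let the rows be i.i.d.\ and $\sigma$-Lipschitz. Suppose that their law is invariant under a transitive group of permutations of the columns, for example the cyclic shifts. Then
\[
0\le\E\max_jX_{1j}-\frac{\E\M}n\le\frac{23\,\sigma}{\sqrt{\log(en)}} .
\]
\end{corollary}

\begin{proof}
Choosing a largest entry, with ties broken uniformly, is a plan with $x_{ij}=1/m$. So $\F=n\,\E\max_jX_{1j}$, and~\eqref{eq:iid} applies.
\end{proof}

\begin{remark}\label{rm:sharp}
The order in~\eqref{eq:iid} is optimal. Take $m=n$ and independent standard Gaussian entries. With probability tending to one, the row maxima occupy fewer than $2n/3$ columns. Then, under any assignment, at least $n/3$ rows miss their maximum. The gap between the two largest entries of a row, multiplied by $\sqrt{2\log n}$, converges in law to a standard exponential variable. So with probability tending to one, fewer than $n/6$ rows have a gap below $1/(10\sqrt{2\log n})$. It follows that $\F-\E\M\ge cn/\sqrt{\log n}$ for some $c>0$ and all large $n$. The same example shows that Theorem~\ref{th:gauss} is optimal up to the factor $\log\log n$.
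\end{remark}

\begin{remark}
The bound is fine enough to detect lower order terms. Let $n=m=2^N$, and let each row consist of the positions at time $N$ of a binary branching random walk with standard Gaussian steps. Here $\sigma^2=N$, so the error in Corollary~\ref{cor:stat} is $O(1)$. The expansion of the expected maximum of the walk~\cite{ABR} gives
\[
\frac{\E\M}n=\sqrt{2\log2}\,N-\frac{3\log N}{2\sqrt{2\log2}}+O(1).
\]
\end{remark}

\begin{remark}
Let $\nu$ be the uniform measure on any $n$ points $y_j\in\R^d$, and let $\widehat\gamma_n$ be the empirical measure of $n$ independent samples from $\gamma$. Taking $f_j(z)=-|z-y_j|$ gives, in every dimension, the following bound for the Wasserstein distance:
\[
0\le\E W_1(\widehat\gamma_n,\nu)-W_1(\gamma,\nu)\le23/\sqrt{\log(en)}.
\]
\end{remark}

We turn to Theorem~\ref{th:gauss}. Write a generic centred Gaussian row as $X=(\ip{y_j}{\xi})_{j\le m}$, and put $\Phi=\F/n$. Fix a minimizer $v$ in~\eqref{eq:F} with $\min_jv_j=0$, and let $u(x)=\max_j(x_j-v_j)$. Then
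\begin{equation}\label{eq:split}
\Phi=\E u(X)+\frac1n\sum_jv_j,\qquad\text{and both terms are nonnegative.}
\end{equation}
The next lemma says that a small change of a plan costs a small fraction of $\Phi$, however unequal the variances are.

\begin{lemma}\label{lm:repair}
Let $N\ge1$ be an integer. Let $a,b$ be random vectors in $\R_+^m$, defined on the same space as $X$, with $\sum_ja_j=\sum_jb_j=\alpha\le1$. Assume that $\E\alpha\le1/N$ and that $\E a_j,\E b_j\le1/(Nn)$ for all $j$. Then $\E\ip{a-b}X\le11\,\Phi/\sqrt N$.
\end{lemma}

\begin{proof}
Put $\Delta=\E\ip{a-b}X$; we may assume $\Delta>0$. Using an independent fair coin, replace $(X,a,b)$ by $(-X,b,a)$ with probability $1/2$. This preserves the assumptions and $\Delta$, and it ensures that $\E(1-\alpha)X=0$.

Take independent copies $(X^l,a^l,b^l,\alpha^l)$, $l\le N$, and set $w_l=\prod_{k<l}(1-\alpha^k)$. Define
\[
G=\frac1{\sqrt N}\sum_{l\le N}X^l,\qquad
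A=\sum_{l\le N}w_la^l+\frac{w_{N+1}}m\mathbf 1,\qquad
B=\sum_{l\le N}w_lb^l+\frac{w_{N+1}}m\mathbf 1 .
\]
Both $G$ and $-G$ have the law of $X$. The vectors $A$ and $B$ are probability vectors with $\E A_j,\E B_j\le2/n$. Since $\ip AG\le u(G)+\ip Av$, formula~\eqref{eq:split} gives $\E\ip AG\le2\Phi$. In the same way $\E\ip B{-G}\le2\Phi$.

For $k\ne l$ we have $\E\, w_l\ip{a^l-b^l}{X^k}=0$. This follows from $\E X=0$ when $k>l$, and from $\E(1-\alpha)X=0$ when $k<l$. Also $\E w_l\ge(1-1/N)^{N-1}\ge1/e$ for $l\le N$. Therefore
\[
4\Phi\ge\E\ip{A-B}G=\frac\Delta{\sqrt N}\sum_{l\le N}\E w_l\ge\frac{\sqrt N\Delta}e .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
The upper bound is in Lemma~\ref{lm:dual}. Since $\F\ge\E\M\ge0$, we may assume $\log n>22$. Put
\[
\kappa=\frac{4\log\log n}{\log n}<1,\qquad\rho=\sqrt{\frac{1-\kappa}{1+\kappa}}\ge1-\kappa,\qquad\delta=n^{-\kappa/2}=(\log n)^{-2}.
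\]

\emph{Smoothing.}
Let $(p_j)$ be an optimal plan common to all rows, and let $\nu_j=\int p_j\,d\gamma\le1/n$. Define $\tilde p_j(z)=\E p_j(\rho z+\sqrt{1-\rho^2}\,\xi)$. This is a plan with the same $\nu_j$. Its value is $\rho\F$, because the entries are linear functions. Hypercontractivity gives
\[
\|\tilde p_j\|_2^2\le\|p_j\|_{1+\rho^2}^2\le\nu_j^{1+\kappa}\le\nu_j\delta^2 .
\]
So the random load $L_j=\sum_i\tilde p_j(\xi_i)$ has mean $c_j=n\nu_j\le1$ and variance at most $c_j\delta^2$. Consequently
\begin{equation}\label{eq:loads}
\E(c_j-L_j)^+\le\delta,\qquad\E(L_j-1)^+\le2c_j\delta .
\end{equation}
For the second bound, use $(L_j-1)^+\le|L_j-c_j|$ when $c_j\ge1/2$, and $(L_j-1)^+\le(L_j-c_j)^2/2$ otherwise.

\emph{Removing the overflow.}
Define
\[
a_{ij}=\tilde p_j(\xi_i)\frac{(L_j-1)^+}{L_j},\qquad\alpha_i=\sum_ja_{ij},\qquad
b_{ij}=\alpha_i\frac{(c_j-L_j)^+}{\sum_k(c_k-L_k)^+},
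\]
with $0/0=0$. Since $\sum_kL_k=\sum_kc_k=n$, we have
\[
\sum_k(c_k-L_k)^+=\sum_k(L_k-c_k)^+\ge\sum_k(L_k-1)^+=\sum_i\alpha_i .
\]
Hence $\sum_jb_{ij}=\alpha_i$ and $\sum_ib_{ij}\le(c_j-L_j)^+$. The matrix $\tilde p_j(\xi_i)-a_{ij}+b_{ij}$ is therefore nonnegative, with row sums $1$ and column sums at most $1$. It is a convex combination of assignments, so by exchangeability of the rows
\[
\E\M\ge\rho\F-n\,\E\sum_j(a_{1j}-b_{1j})X_{1j}.
\]
By exchangeability and~\eqref{eq:loads}, $\E\alpha_1\le2\delta$ and $\E a_{1j},\E b_{1j}\le2\delta/n$. Lemma~\ref{lm:repair} with $N=\lfloor1/(2\delta)\rfloor\ge(\log n)^2/4$ gives $\E\M\ge(\rho-22/\log n)\F$.
\end{proof}

\section{Law of Large Numbers}

From now on the rows are i.i.d. Their law and the number of columns $m\ge n$ may depend on $n$. Let $\overline S=m^{-1}\sum_{i,j}X_{ij}$, which is the average of $S(\pi)$ over all injections $\pi$.

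\begin{theorem}\label{th:lln}
\begin{enumerate}
\item If the rows are i.i.d.\ and $\sigma_n$-Lipschitz with $\sigma_n=o(\sqrt{\log n})$, then $(\M-\F)/n\to0$ almost surely, under any coupling of the matrices.
\item If the rows are i.i.d.\ centred Gaussian vectors and $n\ge3$, then
\begin{equation}\label{eq:L1}
\E\,|\M-\F-\overline S|\le\frac{C\,\F}{(\log n)^{1/4}}
\end{equation}
with an absolute constant $C$. Hence, provided $\F>0$,
\[
\frac\M\F\xrightarrow{\ \Prob\ }1\qquad\text{if and only if}\qquad\D\overline S=o(\F^2).
\]
\end{enumerate}
\end{theorem}

Thus, for Gaussian rows, the only obstruction to the law of large numbers is a large random shift common to all assignments.

\begin{proof}
The function $\M(\xi_1,\dots,\xi_n)$ is $\sigma_n\sqrt n$-Lipschitz. By~\eqref{eq:herbst},
\[
\Prob\{|\M-\E\M|\ge nr\}\le2e^{-nr^2/(2\sigma_n^2)} .
\]
The first statement follows from~\eqref{eq:iid} and the Borel--Cantelli lemma.

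For the second statement keep the notation of~\eqref{eq:split}. Fix $k$ with $v_k=0$, and put
\[
w(z)=\max_j\bigl(\ip{y_j-y_k}z-v_j\bigr)\ge0,\qquad r_j=|y_j-y_k| .
\]
By~\eqref{eq:split}, $\int w\,d\gamma\le\Phi$ and $\sum_jv_j\le n\Phi$. Integrate the inequality $\ip{y_j-y_k}z\le w(z)+v_j$ over the half-space of measure $1/2$ on which its left side is largest. Then do the same with the half-space of measure $1/n$. This gives
\[
r_j\le\sqrt{2\pi}\,(\Phi+v_j),\qquad c\,r_j\frac{\sqrt{\log n}}n\le\Phi+\frac{v_j}n\le2\Phi,
\]
with an absolute $c>0$. Let $(p_j)$ be an optimal common plan, with masses $\nu_j\le1/n$. The last two bounds imply
\begin{equation}\label{eq:r}
\sum_j\nu_jr_j\le6\Phi,\qquad\frac1m\sum_jr_j\le6\Phi,\qquad\max_jr_j\le\frac{2\F}{c\sqrt{\log n}} .
\end{equation}

Both $p$ and $v$ are optimal. So for almost every $z$, the inequality $p_j(z)>0$ implies that $j$ attains the maximum in $w(z)$, and then $\nabla w(z)=y_j-y_k$. The Poincar\'e inequality and~\eqref{eq:r} give
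\[
\D\sum_iw(\xi_i)\le n\sum_j\nu_jr_j^2\le\frac{12\,\F^2}{c\sqrt{\log n}} .
\]

Let $\M^+=\sum_iu(X_i)+\sum_jv_j$. Then $\M^+\ge\M$ by~\eqref{eq:lp}, and $\E\M^+=\F$. We have
\[
\M-\F-\overline S=(\M-\M^+)+\sum_i\bigl(w(\xi_i)-\E w(\xi_i)\bigr)+\Bigl(\sum_iX_{ik}-\overline S\Bigr).
\]
The first term has $L^1$ norm $\F-\E\M$, which is bounded by Theorem~\ref{th:gauss}. The second has just been estimated. The third is centred, and by~\eqref{eq:r} its standard deviation is at most $\sqrt n\,m^{-1}\sum_jr_j\le6\F/\sqrt n$. This proves~\eqref{eq:L1}. Finally, the centred Gaussian variable $\overline S/\F$ tends to zero in probability exactly when its variance tends to zero.
\end{proof}

\section{Exponential tail bounds}

Let $\mu=\mu_n$ be the law of a row, and let $H(Q\,|\,\mu)$ denote relative entropy. For $v\in\R_+^m$ and a law $Q$ on $\R^m$ with finite first moments, put
\[
U_v(x)=\max_j\,(x_j-v_j)+\frac1n\sum_jv_j,\qquad\Phi(Q)=\min_{v\in\R_+^m}\int U_v\,dQ .
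\]
Then $\F=n\Phi(\mu)$. By~\eqref{eq:lp}, $\M/n$ is the value of $\Phi$ at the empirical law of the rows. Define
\[
I_n^\pm(r)=\inf\bigl\{H(Q\,|\,\mu):\ \pm(\Phi(Q)-\Phi(\mu))\ge r\bigr\},\qquad\inf\varnothing=\infty .
\]
These are the rates that Sanov's theorem would suggest in fixed dimension. They remain correct here, although the dimension $m$ is at least the number of observations.

\begin{theorem}\label{th:ld}
Let the rows be i.i.d.\ and $\sigma$-Lipschitz, with $\sigma$ independent of $n$. For $0<\eps<r$,
\begin{align}
\limsup_{n\to\infty}\frac1n\log\Prob\{\M\ge\F+nr\}&\le-\liminf_{n\to\infty}I_n^+(r),\label{eq:ld1}\\
\liminf_{n\to\infty}\frac1n\log\Prob\{\M\ge\F+nr\}&\ge-\limsup_{n\to\infty}I_n^+(r+\eps),\label{eq:ld2}\\
\liminf_{n\to\infty}\frac1n\log\Prob\{\M\le\F-nr\}&\ge-\limsup_{n\to\infty}I_n^-(r+\eps).\label{eq:ld3}
\end{align}
Assume in addition either that $m=n$, or that all entries have the same mean and $\log\log m=o(\sqrt{\log n})$. Then also
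\begin{equation}\label{eq:ld4}
\limsup_{n\to\infty}\frac1n\log\Prob\{\M\le\F-nr\}\le-\liminf_{n\to\infty}I_n^-(r-\eps).
\end{equation}
\end{theorem}

In particular, suppose that all these assumptions hold and that $I_n^\pm\to I^\pm$ pointwise. Then $n^{-1}\log\Prob\{\pm(\M-\F)\ge nr\}\to-I^\pm(r)$ at every continuity point $r>0$ of $I^\pm$.

We first record two facts about exponential tilts. For a function $U$ on $\R^m$, let $\mu^U$ be the probability measure proportional to $e^U\mu$.

\begin{lemma}\label{lm:tilt}
Let $U$ be $1$-Lipschitz for the maximum norm on $\R^m$.
\begin{enumerate}
\item If $|t|\le T$, then $\mu^{tU}$ is the law of a $\sigma_T$-Lipschitz row, where $\sigma_T$ depends only on $\sigma$ and $T$.
\item Let $h,\eps>0$ and $H(Q\,|\,\mu)\le h$. Then there is $t\in[0,h/\eps]$ such that $Q'=\mu^{-tU}$ satisfies $H(Q'\,|\,\mu)\le h$ and $\int U\,dQ'\le\int U\,dQ+\eps$.
\end{enumerate}
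\end{lemma}

\begin{proof}
Brigati and Pedrotti~\cite[Theorem~1.4]{BP}, improving~\cite{FMS}, proved the following. If $W$ is $L$-Lipschitz on $\R^d$, then the probability measure proportional to $e^W\gamma$ is the image of $\gamma$ under an $\exp(L^2/2+2L)$-Lipschitz map. Apply this to $W=tU(f_1,\dots,f_m)$, with $L=T\sigma$, to get the first statement.

For every $t>0$ the Gibbs variational principle gives
\[
t\int U\,d\mu^{-tU}+H(\mu^{-tU}\,|\,\mu)\le t\int U\,dQ+h .
\]
If the entropy on the left is at most $h$ at $t=h/\eps$, take this $t$. Otherwise take, by continuity, a smaller $t$ at which it equals $h$.
\end{proof}

Let $U_v^k(x)$ be the average of the $k$ largest numbers among the $x_j-v_j$, plus $n^{-1}\sum_jv_j$. Put $\Phi^k(Q)=\inf_{v\ge0}\int U_v^k\,dQ$. Thus $U_v^k\le U_v^1=U_v$.

\begin{lemma}\label{lm:top}
Let $Q$ be the law of a $\sigma$-Lipschitz row, and let $k=2^l\le\sqrt n$ with an integer $l\ge1$. Then $\Phi(Q)\le\Phi^k(Q)+12\,\sigma l/\sqrt{\log n}$.
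\end{lemma}

\begin{proof}
It is enough to prove that $\Phi^{k/2}(Q)\le\Phi^k(Q)+12\sigma/\sqrt{\log n}$.

The infimum defining $\Phi^k$ is attained. Indeed, we may assume $\min_jv_j=0$. The average of the $k$ smallest prices is then at most $\frac{k-1}{k(n-1)}\sum_jv_j$. This coefficient is less than $1/n$, so the objective tends to infinity with $\sum_jv_j$.

Let $v$ be a minimizer. Let $\tau(x)$ be the $(k+1)$-th largest of the numbers $x_j-v_j$, and put
\[
g_j(x)=(x_j-v_j-\tau(x))^+,\qquad\beta_j=Q\{g_j>0\}.
\]
Raising $v_j$ by $s>0$ changes $U_v^k$ by $s/n-\min\{s,g_j\}/k$. Letting $s\downarrow0$, minimality gives $\beta_j\le k/n\le n^{-1/2}\le1/2$.

As a function of the Gaussian vector, $g_j$ is $2\sigma$-Lipschitz, and its gradient vanishes almost everywhere on $\{g_j=0\}$. If $\beta_j>0$, Lemma~\ref{lm:small} with $p=\mathbf 1\{g_j>0\}$ gives
\[
(1-\beta_j)\int g_j\,dQ=\operatorname{Cov}(p,g_j)\le\frac{2\sqrt{\beta_j}}{\sqrt{\log(e/\beta_j)}}\cdot2\sigma\sqrt{\beta_j}.
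\]
Hence $\int g_j\,dQ\le12\sigma\beta_j/\sqrt{\log n}$ for every $j$. The claim follows, since $\sum_j\beta_j\le k$ and $U_v^{k/2}-U_v^k\le k^{-1}\sum_jg_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ld}]
We use two standard properties of relative entropy; cf.~\cite{Cs}.
\begin{itemize}
\item[(a)] Let $A$ be a symmetric event of positive probability for $N$ independent rows with law $\mu$, and let $Q$ be the law of one row given $A$. By superadditivity, $NH(Q\,|\,\mu)\le-\log\mu^{\otimes N}(A)$.
\item[(b)] If $H(Q_n\,|\,\mu_n)\le h$ and $Q_n^{\otimes n}(A_n)\to1$, then $\liminf n^{-1}\log\Prob(A_n)\ge-h$. This follows from $nh\ge-Q_n^{\otimes n}(A_n)\log\Prob(A_n)-\log2$.
\end{itemize}

\emph{Upper bound for the right tail.}
Suppose that $A=\{\M\ge\F+nr\}$ has positive probability, and let $Q$ be the law of a row given $A$. For every $v$, formula~\eqref{eq:lp} gives $n\int U_v\,dQ\ge\E[\M\mid A]\ge\F+nr$. So $\Phi(Q)\ge\Phi(\mu)+r$. By (a), $\Prob(A)\le e^{-nI_n^+(r)}$, which proves~\eqref{eq:ld1}.

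\emph{Lower bound for the right tail.}
We may assume that the right side of~\eqref{eq:ld2} is finite. Fix $h>\limsup I_n^+(r+\eps)$. For large $n$ there is $Q$ with $H(Q\,|\,\mu)\le h$ and $\Phi(Q)\ge\Phi(\mu)+r+\eps$. Put $T=2h/\eps$ and
\[
G(v,t)=\frac1t\Bigl(h+\log\int e^{tU_v}d\mu\Bigr),\qquad v\in\R_+^m,\quad0<t\le T .
\]
The variational formula for entropy gives $G(v,t)\ge\int U_v\,dQ\ge\Phi(Q)$. Also $G(v,t)\ge h/t+\int U_v\,d\mu$. As in Lemma~\ref{lm:dual}, it follows that $G$ attains its minimum at some point $(v,t)$.

Let $Q'=\mu^{tU_v}$. Since $\partial_tG=(H(Q'\,|\,\mu)-h)/t^2$, we have $H(Q'\,|\,\mu)\le h$, with equality unless $t=T$. Therefore
\[
\Phi(Q)\le G(v,t)=\int U_v\,dQ'+\frac{h-H(Q'\,|\,\mu)}t\le\int U_v\,dQ'+\frac\eps2 .
\]
For $w\in\R_+^m$ and $s\in[0,1]$, convexity gives $U_{v+s(w-v)}\le U_v+s(U_w-U_v)$. The minimality of $v$ then implies $\int e^{ts(U_w-U_v)}dQ'\ge1$. Differentiating at $s=0$, we get $\int U_w\,dQ'\ge\int U_v\,dQ'$. Thus
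\[
\Phi(Q')=\int U_v\,dQ'\ge\Phi(\mu)+r+\eps/2 .
\]
By Lemma~\ref{lm:tilt}, the first part of Theorem~\ref{th:lln} applies to rows with law $Q'$. So $Q'^{\otimes n}\{\M\ge\F+nr\}\to1$, and (b) gives~\eqref{eq:ld2}.

\emph{Lower bound for the left tail.}
Similarly, fix a finite $h>\limsup I_n^-(r+\eps)$. For large $n$ there are $Q$ and $v$ with $H(Q\,|\,\mu)\le h$ and $\int U_v\,dQ\le\Phi(\mu)-r-\eps$. Lemma~\ref{lm:tilt} gives a law $Q'$ with entropy at most $h$, under which $U_v$ has mean at most $\Phi(\mu)-r-\eps/2$ and variance at most $\sigma_{2h/\eps}^2$. Since $\M\le\sum_iU_v(X_i)$, Chebyshev's inequality and (b) give~\eqref{eq:ld3}.

\emph{Upper bound for the left tail.}
If $m=n$, adding constants to the columns shifts $\M$ and $n\Phi$ by the same amount. So in both cases we may assume that all means are equal and that $\log\log m=o(\sqrt{\log n})$.

Let $A=\{\M\le\F-nr\}$, and suppose that~\eqref{eq:ld4} fails. Then there are constants $0<h<h'$ such that, along a subsequence,
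\[
\Prob(A)\ge e^{-nh},\qquad I_n^-(r-\eps)>h' .
\]
Write $\Prob_A$ and $\E_A$ for conditioning on $A$. Let $k$ be the power of two in $[\log^2m,2\log^2m)$, so that $\log k=o(\sqrt{\log n})$. We first show that prices computed from the earlier rows cannot make $U^k$ small on the next row. We then construct prices that do.

Let $H(Q\,|\,\mu)\le h'$ and $v\ge0$. Apply Lemma~\ref{lm:tilt} to $U_v^k$ with accuracy $\eps/3$, and apply Lemma~\ref{lm:top} to the resulting law $Q'$. For large $n$, uniformly in $Q$ and $v$,
\[
\int U_v^k\,dQ\ge\Phi^k(Q')-\frac\eps3\ge\Phi(Q')-\frac{2\eps}3\ge\Phi(\mu)-r+\frac\eps3 .
\]
The last step uses $H(Q'\,|\,\mu)\le h'<I_n^-(r-\eps)$. In particular, this bound holds for $Q=\mu$. For general $Q$, \eqref{eq:herbst} and the variational formula for entropy give $\int U_v^k\,dQ\ge\int U_v^k\,d\mu-\sigma\sqrt{2H(Q\,|\,\mu)}$. So for every $Q$ of finite entropy and every $v\ge0$,
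\begin{equation}\label{eq:allQ}
\int U_v^k\,dQ\ge\Phi(\mu)-r+\frac\eps3-\sigma\sqrt{2H(Q\,|\,\mu)}\;\mathbf 1\{H(Q\,|\,\mu)>h'\}.
\end{equation}

Fix $\beta\in(0,1)$ with $h<(1-\beta)h'$, and put $B=\lfloor\beta n\rfloor$. For $i\le B$, let $Q_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$ under $\Prob_A$. By (a),
\[
H(Q_i\,|\,\mu)\le\frac{nh+Y_i}{(1-\beta)n},\qquad Y_i=\log\frac{\Prob(A)}{\Prob(A\mid X_1,\dots,X_{i-1})}.
\]
We have $\E_Ae^{Y_i}\le1$, so $\Prob_A\{Y_i>y\}\le e^{-y}$. The inequality $H(Q_i\,|\,\mu)>h'$ forces $Y_i>n((1-\beta)h'-h)$. Hence the last term of~\eqref{eq:allQ}, taken at $Q_i$, has $\E_A$-mean $o(1)$, uniformly in $i\le B$. It follows that for any bounded price vectors $v^i\ge0$ that are functions of $X_1,\dots,X_{i-1}$,
\begin{equation}\label{eq:pred}
\frac1B\sum_{i\le B}\E_AU_{v^i}^k(X_i)\ge\Phi(\mu)-r+\frac\eps3-o(1).
\end{equation}

We choose the $v^i$ by online gradient descent~\cite{Zi}, a standard way to learn dual prices~\cite{AD}. Put $\eta=(\log m)^{3/2}$ and $w^1=0$, and define recursively
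\[
v_j^i=(w_j^i-\eta/n)^+,\qquad w^{i+1}=v^i+\eta p^i .
\]
Here $p^i$ is the uniform probability vector on the $k$ largest coordinates of $X_i-v^i$, with ties broken by index. For nonnegative numbers $w,s,v$ and $a=(w-s)^+$, one has $(a-v)^2\le(w-v)^2-2s(a-v)$. Since $|p^i|^2=1/k$, it follows that for every $v\in\R_+^m$,
\[
|w^{i+1}-v|^2\le|w^i-v|^2-2\eta\,\ip{n^{-1}\mathbf 1-p^i}{v^i-v}+\frac{\eta^2}k .
\]
The scalar product is at least $U_{v^i}^k(X_i)-U_v(X_i)$. Summing over $i$, we obtain
\begin{equation}\label{eq:regret}
\frac1B\sum_{i\le B}U_{v^i}^k(X_i)\le\frac1B\sum_{i\le B}U_v(X_i)+\frac{|v|^2}{2\eta B}+\frac\eta{2k}.
\end{equation}

This inequality holds for every realization and every $v$. We may therefore take $v=v^*$, the minimizer in~\eqref{eq:lp} of least Euclidean norm. It is a symmetric function of the rows, so
\[
\E_AU_{v^*}(X_i)=\frac1n\E_A\M\le\Phi(\mu)-r .
\]
Its smallest coordinate is zero. Let $\pi$ be an optimal assignment. By complementary slackness, unused columns have price zero and $\pi(i)$ maximizes $X_{ij}-v_j^*$ over $j$. Hence $|v^*|^2\le\sum_iR_i^2$, where $R_i=\max_jX_{ij}-\min_jX_{ij}$.

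The means are equal, so $R_1\le2\max_j|X_{1j}-\E X_{1j}|$, and~\eqref{eq:herbst} gives $\E\exp(R_1^2/(16\sigma^2))\le2m$. By (a) and the variational formula for entropy, $\E_AR_1^2\le16\sigma^2(h+\log2m)$. Thus the last two terms of~\eqref{eq:regret} have $\E_A$-mean $O((\log m)^{-1/2})$. The left side of~\eqref{eq:pred} is therefore at most $\Phi(\mu)-r+o(1)$. This contradiction proves~\eqref{eq:ld4}.
\end{proof}

\begin{remark}
Under the symmetry assumption of Corollary~\ref{cor:stat}, averaging $Q$ over the group does not increase its entropy and preserves the mean of the row maximum. For invariant $Q$ this mean equals $\Phi(Q)$, and for any $Q$ it is at least $\Phi(Q)$. So $I_n^+$ is the Cram\'er rate function of the centred row maximum. The comparison with the sum of the row maxima, used as an upper bound in~\cite{Mos}, therefore gives the correct right tail rate in this setting.
\end{remark}

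\section{Conclusion}

For i.i.d.\ $\sigma$-Lipschitz rows, conflicts between rows cost only $O(\sigma/\sqrt{\log n})$ per row beyond the deterministic column prices, whatever the dependence inside a row. Two questions are left open. We do not know whether the factor $\log\log n$ in Theorem~\ref{th:gauss} can be removed; Remark~\ref{rm:sharp} shows that the order cannot be improved further than that. We also do not know whether the additional assumption used for~\eqref{eq:ld4} is necessary.

\end{document}
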